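\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sDO}{\sigma^{\mathrm{DO}}}

\title{A Square-Root Threshold for the Double-Oracle Algorithm\\ in Adaptive Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive robust optimization with nearly submodular structure (ARONSS) asks for a policy that maximizes the smallest of $m$ expected rewards. Tang and Yuan showed that the double-oracle algorithm approximates it within $\epsilon^2\beta/2$, where $\beta$ is the ratio that the algorithm reaches on the non-adaptive problem. They left $\beta$ undetermined. In this paper, we show that polynomially many iterations give $\beta=\Theta(1/\sqrt m)$ in the worst case. We first prove that $O(m^{3/2})$ iterations always reach ratio $1/\sqrt{6m}$, and that $2^{O(\beta^2m\log(1/\beta))}$ iterations reach any ratio $\beta\in[1/\sqrt m,1/6]$. Then we construct instances on which ratio $\omega(1/\sqrt m)$ takes superpolynomially many iterations, and ratio $\beta\le(m\log m)^{-1/3}$ takes $2^{\Omega(\beta^2m)}$. These instances have additive rewards, a cardinality constraint and polynomial size, and the bounds hold under every tie-breaking rule. Finally, we show that with an $\alpha$-approximate oracle the resulting ratio for ARONSS is $\Theta(\epsilon^2\alpha/\sqrt m)$, which is tight in all three parameters at once.
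\end{abstract}

\section{Introduction}
Robust subset selection looks for a distribution over feasible sets that does well on each of $m$ reward functions. Tang and Yuan \cite{TY} studied its adaptive version with $\epsilon$-nearly submodular rewards (ARONSS). They proved that non-adaptive policies retain an $\epsilon^2/2$ fraction of the optimum, and gave two algorithms for general rewards. The first has ratio $\epsilon^2\alpha/(2m)$, given an $\alpha$-approximate maximizer of each function. The second is the double-oracle algorithm \cite{MGB}, which uses an oracle for weighted sums of the functions. Its ratio is $\epsilon^2\beta/2$, on the assumption that it solves the non-adaptive problem within $\beta$. Tang and Yuan note that this removes the factor $1/m$, possibly at the cost of exponential time. In this paper, we ask how much of that factor the algorithm removes in polynomial time. The answer is exactly a square root.

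The closest earlier work is by Zhang and Sandholm \cite{ZS}, who proved exponential lower bounds for double oracle in succinctly described games. In their zero-sum examples the adversary has exponentially many pure strategies, and the iteration count is at most linear in that number. They therefore give no superpolynomial bound for $m$ listed functions. With all functions present from the start, double oracle is Kelley's cutting-plane method \cite{Kelley}, for which a classical exponential example is given in \cite[Section 3.3.2]{Nesterov}. That example and the tree-form examples of \cite{ZS} rely on adversarial tie-breaking, and such bounds can disappear under other rules \cite{Interior}. All of these results concern additive error. Lower bounds for general oracle algorithms for packing and covering \cite{KY,DK} are only polynomial. Indeed, multiplicative weights and linear programming give good polynomial-time algorithms for many cases of the non-adaptive problem \cite{KRG,CLSS,KS}, so our lower bounds are statements about double oracle. We know of no earlier bound on the ratio it reaches in polynomially many iterations as a function of $m$.

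Our contribution has three parts:
\begin{itemize}
\item We prove that $m+36m^{3/2}/\alpha$ iterations with an $\alpha$-approximate oracle reach ratio $\alpha/\sqrt{6m}$, for arbitrary nonnegative rewards of any magnitude. We also give a trade-off for larger budgets (Theorem \ref{thm:upper}).
\item We prove that no polynomial budget improves this by more than a constant factor, even for additive rewards under a cardinality constraint, with an exact oracle and any tie-breaking rule. The exponent of the trade-off is optimal up to a logarithmic factor for $\beta\le(m\log m)^{-1/3}$ (Theorem \ref{thm:lower}). With adversarial ties, the same is true up to constant $\beta$ (Theorem \ref{thm:ties}).
\item We show that the losses from near submodularity, from the oracle and from the budget occur on the same instance. The ratio for ARONSS is thus $\Theta(\epsilon^2\alpha/\sqrt m)$ (Theorem \ref{thm:aronss}).
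\end{itemize}

\section{Preliminaries and Problem Formulation}
\subsection{Items and Reward Functions}
We use the model of \cite{TY}. Each item of a finite set $E$ has a random state in a finite set $O$. The states are independent, and their distributions are known. There are $m$ monotone reward functions $\mathcal F=\{f_1,\dots,f_m\}$, with $f_i:2^{E\times O}\to\mathbb R_{\ge0}$. Each is \emph{$\epsilon$-nearly submodular}: $\epsilon g_i\le f_i\le g_i/\epsilon$ for some submodular $g_i$. We write $\Delta_m$ for the probability simplex on $[m]$, $\mathbf e_i$ for a unit vector, and $\log$ for the logarithm to base two.

\subsection{Adaptive and Non-adaptive Policies}
A policy $\pi$ picks items one at a time and sees the state of each picked item. The picked set must belong to a downward-closed family $\mathcal I$. The utility $\mathcal U(\pi,\mathcal F)$ is the smallest of the $m$ expected rewards, and $\pi^*$ denotes an optimal policy.

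For $S\in\mathcal I$, let $u_i(S)$ be the expected value of $f_i$ when $S$ is picked, and let $u(S)=(u_i(S))_{i\in[m]}$. A non-adaptive policy is a distribution $x$ over $\mathcal I$, and we put $u(x)=\sum_Sx_Su(S)$. The non-adaptive problem, called \textbf{P.2} in \cite{TY}, is the zero-sum game
\begin{equation}\label{eq:game}
\OPT=\max_x\min_{i\in[m]}u_i(x)=\min_{w\in\Delta_m}\max_{S\in\mathcal I}\langle w,u(S)\rangle .
\end{equation}
We call the minimizing player the \emph{adversary}.

\begin{lemma}[{\cite[Theorem 1]{TY}}]\label{lem:gap}
$\OPT\ge\frac{\epsilon^2}{2}\,\mathcal U(\pi^*,\mathcal F)$.
\end{lemma}
The proof in \cite{TY} applies to $g_i$ a bound of \cite{BSZ} for monotone submodular functions. We may assume that $g_i$ is monotone, since $X\mapsto\min_{Y\supseteq X}g_i(Y)$ is monotone, submodular, and satisfies the same two inequalities.

\subsection{Double-Oracle Algorithm}
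Given $w\in\Delta_m$, an \emph{$\alpha$-approximate oracle} returns $S\in\mathcal I$ with $\langle w,u(S)\rangle\ge\alpha\max_{S'\in\mathcal I}\langle w,u(S')\rangle$. It is \emph{exact} if $\alpha=1$. Algorithm \ref{alg:do} solves its restricted games exactly. The choice $J_0=[m]$ gives plain column generation.

\begin{algorithm}[ht]
\caption{$\sDO$ with budget $T$, initial set $S_0\in\mathcal I$ and nonempty $J_0\subseteq[m]$}
\label{alg:do}
\begin{algorithmic}[1]
\STATE $\mathcal S\leftarrow\{S_0\}$, $J\leftarrow J_0$
\FOR{$t=1,\dots,T$}
\STATE Compute an equilibrium $(x^t,w^t)$ of the game (\ref{eq:game}) restricted to $\mathcal S\times J$
\STATE Let $S_t$ be the oracle's answer to $w^t$, and pick $i_t\in\arg\min_{i\in[m]}u_i(x^t)$
\STATE If $S_t\in\mathcal S$ and $i_t\in J$, leave the loop
\STATE Add $S_t$ to $\mathcal S$ and $i_t$ to $J$
\ENDFOR
\RETURN the distribution $x^t$ of largest utility
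\end{algorithmic}
\end{algorithm}

\section{Analysis on Approximation Ratio}
In this section we use only the fact that rewards are nonnegative. A long run with low utility produces a low-rank matrix that is almost triangular, and such a matrix cannot be large. The next lemma is a one-sided analogue of Alon's rank bound for perturbed identity matrices \cite{Alon}. Its proof is a form of the determinant argument used for linear bandits \cite{DHK,RV}.

\begin{lemma}\label{lem:matrix}
Let $M$ be a real $N\times N$ matrix of rank at most $R$ whose entries have absolute value at most $B$. Suppose that $M_{ss}=1$ for all $s$, and that $M_{st}^2\le1/(6R)$ for all $t<s$. Then $N<36BR^{3/2}$.
\end{lemma}
\emph{Proof:} Let $c_t$ be the $t$-th column of $M$, and let $V_s=I+\sum_{t\le s}c_tc_t^\top$. We have $(V_{s-1})_{ss}\le1+\frac{s-1}{6R}$. By the Cauchy--Schwarz inequality,
\[
1=(\mathbf e_s^\top c_s)^2\le(V_{s-1})_{ss}\cdot c_s^\top V_{s-1}^{-1}c_s .
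\]
Also, $\det V_s=(1+c_s^\top V_{s-1}^{-1}c_s)\det V_{s-1}$, and $\ln(1+y)\ge y\ln2$ for $y\in[0,1]$. Comparing a sum with an integral and using $6\ln2>4$, we get
\[
\ln\det V_N\ge\sum_{s=1}^N\frac{\ln2}{1+(s-1)/(6R)}\ge4R\ln\Big(1+\frac N{6R}\Big).
\]
On the other hand, $V_N=I+MM^\top$, where $MM^\top$ has rank at most $R$ and trace at most $B^2N^2$. The AM--GM inequality gives $\det V_N\le(1+B^2N^2/R)^R$. Hence $(1+N/(6R))^4\le1+B^2N^2/R$. It follows that $(N/(6R))^4<B^2N^2/R$, which is the claim. $\Box$

\begin{theorem}\label{thm:upper}
Let $r\ge1$ be an integer, $R=\binom{m+r-1}{r}$, and $T\ge m+36\alpha^{-r}R^{3/2}$. For every start, every tie-breaking rule and every $\alpha$-approximate oracle,
\[
\mathcal U(\sDO,\mathcal F)\ \ge\ \alpha(6R)^{-1/(2r)}\,\OPT\ \ge\ \alpha\sqrt{\frac{r}{6e(m+r)}}\;\OPT .
\]
In particular, $m+36m^{3/2}/\alpha$ iterations reach ratio $\alpha/\sqrt{6m}$.
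\end{theorem}
\emph{Proof:} Assume $\OPT>0$, and put $\beta=\alpha(6R)^{-1/(2r)}$. Let $v_t$ be the value of the restricted game in iteration $t$, and let $b_t=\langle w^t,u(S_t)\rangle$. By (\ref{eq:game}), $b_t\ge\alpha\OPT$.

Call iteration $t$ \emph{settled} if $i_t$ is already in $J$. In that case $x^t$ has utility $v_t$. Every other iteration enlarges $J$, so at most $m-1$ iterations are not settled. If the loop is left in iteration $t$, then $t$ is settled and $v_t\ge b_t\ge\alpha\OPT$, and we are done.

Otherwise there are more than $36\alpha^{-r}R^{3/2}$ settled iterations. Suppose that $v_t\le\beta\OPT$ in all of them. As in \cite{Alon}, we take entrywise powers. For settled $s$ and $t$, define
\[
M_{st}=\big(\langle w^s,u(S_t)\rangle/b_s\big)^r .
\]
There are $R$ monomials of degree $r$ in $m$ variables, so $M$ has rank at most $R$. Its diagonal entries are $1$. By the guarantee of the oracle, all entries lie in $[0,\alpha^{-r}]$. If $t<s$, then $S_t$ belongs to $\mathcal S$ in iteration $s$, so $\langle w^s,u(S_t)\rangle\le v_s$ and $M_{st}^2\le(\beta/\alpha)^{2r}=1/(6R)$. This contradicts Lemma \ref{lem:matrix}.

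The second inequality of the theorem follows from $R\le(e(m+r)/r)^r$. $\Box$

\medskip
For an exact oracle and $1/\sqrt m\le\beta\le1/6$, take $r=\lceil33\beta^2m\rceil\le m$. Theorem \ref{thm:upper} then shows that ratio $\beta$ is reached within
\begin{equation}\label{eq:tradeoff}
2^{O(\beta^2m\log(1/\beta))}\quad\text{iterations.}
\end{equation}

\section{Lower Bound for Additive Reward Functions}\label{sec:lower}
We now take deterministic states and $\mathcal I=\{S:|S|\le k\}$. Each item $e$ has a vector $a_e\in\mathbb R^m_{\ge0}$, and
\[
u(S)=\frac1k\sum_{e\in S}a_e .
\]
The \emph{value} of $e$ against $w$ is $\langle w,a_e\rangle$. If $k$ items have positive values that are strictly larger than all other values, they form the unique best response to $w$.

The idea is to make the adversary count from $0$ to $2^d-1$. Its optimal strategy lists the wire values of a circuit evaluated at the counter $z$. The best response is essentially a codeword of $z$. It earns more than $K$ against the current strategy, but at most $1$ against every later one. A set that earns $K/2$ on every function is therefore not generated until the count is over. Simulating a circuit by linear inequalities is standard \cite{DLR}. Our opening phase resembles the bigger-number game of \cite{ZS}, where counters are also used.

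\subsection{Codes and Circuits}
Fix positive integers $d,b,L,\lambda$ and $K\ge4$ with
\begin{equation}\label{eq:cond}
L\ge(4K+d)\lambda ,
\end{equation}
and put $q=2^b$ and $k=4\lambda K$. Let $h_1,\dots,h_L:\mathbb F_2^d\to\mathbb F_2^b$ be linear maps such that
\begin{equation}\label{eq:code}
|\{\ell\in[L]:h_\ell(z)=h_\ell(z')\}|\le\lambda\qquad\text{for all }z\ne z'.
\end{equation}
Order $\{0,1\}^d$ lexicographically, and write $z^{(j)}=(z_1,\dots,z_{j-1},0,1,\dots,1)$. We need the following Boolean functions of $z$, for $j\in[d]$ and $c\in\mathbb F_2^b$:
\begin{align*}
\bar z_j&=1-z_j,\qquad \tau_j=\mathbf 1[z=z^{(j)}],\\
X_{j,\ell,c}&=\mathbf 1[h_\ell(z^{(j)})=c]&&(\ell\in[4\lambda]),\\
Y_{\ell,c}&=\mathbf 1[h_\ell(z)=c,\text{ and }h_\ell(z^{(j)})\ne c\text{ for all }j\text{ with }z_j=1]&&(\ell\in[L]).
\end{align*}
Thus $\tau_j=1$ exactly when the last zero of $z$ is in position $j$.

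A \emph{circuit} is a sequence of wires. Each wire $i$ is either an input $z_j$ or a NOR gate of a set $\mathrm{in}(i)$ of earlier wires. The fan-in is arbitrary and may be zero. A wire is \emph{on} if it carries $1$.

\begin{lemma}\label{lem:circuit}
There is a circuit with $2D$ wires, where $Lq\le D=O(L(q+db))$, such that:
\begin{enumerate}
\item each of the functions above has its own gate, and $\mathrm{in}(\bar z_j)=\{z_j\}$;
\item all wires $X_{j,\ell,c}$ come before the input $z_j$;
\item exactly $D$ wires are on at every $z$.
\end{enumerate}
\end{lemma}
\emph{Proof:} Process $j=1,\dots,d$ in turn, maintaining the bits of $h_\ell(z_1,\dots,z_{j-1},0,\dots,0)$ for every $\ell$. By linearity, adding a constant gives $h_\ell(z^{(j)})$. Compute these bits and their negations. Then place the wires $X_{j,\ell,c}$, each of which is a conjunction of literals and so a single gate. Then place $z_j$ and $\bar z_j$, and update the maintained bits. In total this takes $O(Ldb+\lambda dq)$ gates, and $\lambda d\le L$.

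Next compute the bits $z_j\wedge\mathbf 1[h_\ell(z)=h_\ell(z^{(j)})]$, using $O(b)$ gates for each pair $(j,\ell)$. Each $Y_{\ell,c}$ and each $\tau_j$ then takes one more gate. Let $D$ be the number of wires so far, and append a new negation of each of them. $\Box$

\subsection{Items and Rewards}
The instance has one reward function for each wire. Number these $1,\dots,2D$ so that the wires $\bar z_j$ and $\tau_j$ come first. This numbering is different from the circuit order. There is one further function for each gate, and a last function with index $m$. For $2D<t<m$, let $\gamma(t)$ be the gate of function $t$. Note that $m\le4D$.

For $w\in\Delta_m$ and a wire $i$, write $\zeta[i]=Dw_i$. Let $w(z)$ be the uniform distribution on the wires that are on at $z$. At $w=w(z)$, the numbers $\zeta[i]$ are the wire values. There are three kinds of items.

\paragraph{Code items} Each wire $X_{j,\ell,c}$ and each wire $Y_{\ell,c}$ has one item. We define its vector through its value against $w$, which is
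\begin{align*}
&K\,\zeta[X_{j,\ell,c}]+\tfrac18\,\zeta[\bar z_j]+\tfrac18\,\zeta[\tau_j]&&\text{for the item of }X_{j,\ell,c},\\
&\big(K+\tfrac18+\tfrac{\ell}{16L}\big)\,\zeta[Y_{\ell,c}]&&\text{for the item of }Y_{\ell,c}.
\end{align*}

\paragraph{Opening items} For $t=0,\dots,m$ we define a set $P_t$ of $k$ items. If $t$ is a wire with a code item, then $P_t$ consists of that item and $k_t=k-1$ new items. Otherwise it consists of $k_t=k$ new items. The new items have the vector $p_t$ given by
\[
p_t(i)=\begin{cases}
\frac{k}{k_t}\,\mu_t(i)& i>t,\\
D/2& i=t,\\
1/4& i<t\le2D,\\
2& 2D<i<t,\\
1+\frac1{2D}-\frac12\,\mathbf 1\big[i\in\{\gamma(t)\}\cup\mathrm{in}(\gamma(t))\big]& i\le2D<t<m,\\
1& i\le2D,\ t=m.
\end{cases}
\]
The numbers $\mu_t(i)$ depend on which of two starts is used. Put $\theta=1/16$.
\begin{itemize}
\item For $J_0=\{1\}$, let $\mu_t(t+1)=3\theta$, $\mu_t(t+2)=\theta$, and $\mu_t(i)=2\theta$ for $i>t+2$.
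\item For $J_0=[m]$, let $\mu_t(i)=\theta(t+i)/m$.
\end{itemize}
Since $k\ge16$, we have $p_t(i)\le1/4$ for $i>t$. By our numbering, the code item of wire $t$ vanishes on all coordinates $i>t$. Therefore
\begin{equation}\label{eq:stairs}
u_i(P_t)=\mu_t(i)\quad(i>t),\qquad\qquad u_i(P_t)\ge\tfrac{15}{4}\theta\quad(i\le t).
\end{equation}
If $w$ is supported on wires and $2D<t<m$, then
\begin{equation}\label{eq:gate}
\langle w,u(P_t)\rangle=1+\frac1{2D}\Big(1-\zeta[\gamma(t)]-\sum_{i\in\mathrm{in}(\gamma(t))}\zeta[i]\Big).
\end{equation}

\paragraph{Good items} There are $k$ items whose coordinates all equal $K/2$. Hence $\OPT\ge K/2$.

\subsection{Analysis of the Counter}
\begin{lemma}\label{lem:response}
The following hold for every $z\in\{0,1\}^d$.
\begin{enumerate}
\item[(a)] $\langle w(z),u(P_t)\rangle\le1$ for all $t$.
\item[(b)] Suppose that the last zero of $z$ is in position $j$. Then $w(z)$ has a unique best response $B_z$. It consists of the items of the $4\lambda$ wires $X_{j,\ell,h_\ell(z)}$ and of $k-4\lambda$ wires of the form $Y_{\ell,h_\ell(z)}$. All these items have value greater than $K$.
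\item[(c)] $\langle w(z'),u(B_z)\rangle\le1$ for all $z'>z$.
\end{enumerate}
\end{lemma}
\emph{Proof:} (a) For $t=m$ the payoff is $1$. For $2D<t<m$, use (\ref{eq:gate}): either the gate or one of its inputs is on. For $t\le2D$, an opening item has value at most $\frac14+\frac12$, and a code item has value at most $K+\frac14$. So the payoff is at most $\frac34+\frac Kk\le1$.

(b) The $4\lambda$ listed $X$-items have value $K+\frac14$. Every other $X$-item has value at most $K+\frac18$, because either its wire is off or its $\tau$-term is zero. For each $\ell$, the only wire $Y_{\ell,c}$ that can be on is $Y_{\ell,h_\ell(z)}$. By (\ref{eq:code}) and (\ref{eq:cond}), at least $L-d\lambda\ge k$ of these are on. Their items have distinct values in $(K+\frac18,K+\frac14)$. The remaining $Y$-items have value $0$, opening items have value at most $1$, and good items have value $K/2$. This determines the top $k$ items.

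(c) Let $j$ be as in (b). First suppose that $z'$ and $z$ share their first $j-1$ bits. Then $z'_j=1$ and $(z')^{(j)}=z$. So at $z'$ all $X$-wires of $B_z$ are on, while $\bar z_j$, $\tau_j$ and all $Y$-wires of $B_z$ are off. The payoff is $4\lambda K/k=1$.

Otherwise $(z')^{(j)}\ne z$. By (\ref{eq:code}), at most $\lambda$ of the $X$-wires of $B_z$ and at most $\lambda$ of its $Y$-wires are on at $z'$. The payoff is at most $\big(\lambda K+4\lambda\cdot\frac14+\lambda(K+1)\big)/k\le1$. $\Box$

\medskip
Let $\mathcal S_z=\{P_0,\dots,P_m\}\cup\{B_{z'}:z'<z\}$ and $\Phi_z(w)=\max_{S\in\mathcal S_z}\langle w,u(S)\rangle$.

\begin{lemma}\label{lem:lex}
The minimum of $\Phi_z$ over $\Delta_m$ is $1$, and $w(z)$ attains it. Any other minimizer $w$ differs from $w(z)$ on some wire, and $w_i>w(z)_i$ for the first such wire $i$ in circuit order.
\end{lemma}
\emph{Proof:} Lemma \ref{lem:response} gives $\Phi_z(w(z))\le1$. The vector $u(P_m)$ equals $1$ on wires and is at least $2$ elsewhere. So $\Phi_z\ge1$, and every minimizer $w$ is supported on wires. By (\ref{eq:gate}), it also satisfies
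\begin{equation}\label{eq:nor}
\zeta[i]\ge1-\sum_{i'\in\mathrm{in}(i)}\zeta[i']\qquad\text{for every gate }i.
\end{equation}
Let $i$ be the first wire on which $w$ and $w(z)$ differ. It suffices to show that $w_i\ge w(z)_i$. This is clear if $i$ is off at $z$. If $i$ is a gate that is on at $z$, then its inputs come earlier and have $\zeta=0$, so (\ref{eq:nor}) gives $\zeta[i]\ge1$.

It remains to treat an input $z_j=1$. Here $z^{(j)}<z$, so $B_{z^{(j)}}\in\mathcal S_z$. The $4\lambda$ $X$-wires of this set are on at $z$ and come before $z_j$, so they have $\zeta=1$. Hence
\[
1\ge\langle w,u(B_{z^{(j)}})\rangle\ge\frac{4\lambda}{k}\Big(K+\frac{\zeta[\bar z_j]}8\Big)=1+\frac{\zeta[\bar z_j]}{8K}.
\]
Thus $\zeta[\bar z_j]=0$, and (\ref{eq:nor}) for the gate $\bar z_j$ gives $\zeta[z_j]\ge1$. $\Box$

\medskip
We next perturb the rewards to make $w(z)$ the only minimizer. Consider the polyhedron
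\[
Q_z=\{(w,v):w\in\Delta_m,\ v\ge\langle w,u(S)\rangle\text{ for all }S\in\mathcal S_z\}.
\]
After multiplication by $16k(k-1)LDm$, its constraints have integer coefficients of size $m^{O(1)}$. By Cramer's rule, there is an integer $\Gamma=m^{O(m)}$, independent of $z$, that bounds the denominators of the coordinates of all its vertices. Put $\eta=1/(32m\Gamma)$, and let $\mathrm{pos}(i)\ge1$ be the position of wire $i$ in circuit order.

The \emph{final instance} is obtained by adding $\eta^{\mathrm{pos}(i)}$ to coordinate $i$ of every code item and every opening item, for each wire $i$. We keep the symbol $u$ for the unperturbed payoffs. Against any $w$, the perturbation raises the values of all these items by the same amount. So $B_z$ is still the unique best response to $w(z)$.

\begin{lemma}\label{lem:unique}
In the final instance, $w(z)$ is the adversary's only optimal strategy in the game restricted to $\mathcal S_z\times[m]$.
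\end{lemma}
\emph{Proof:} Every set in $\mathcal S_z$ consists of $k$ perturbed items. So the adversary minimizes $v+\sum_i\eta^{\mathrm{pos}(i)}w_i$ over $Q_z$. The minimizers form a bounded face, which is a convex hull of vertices.

Take a vertex $(w,v)\ne(w(z),1)$. List $v-1$ and then the differences $w_i-w(z)_i$ in circuit order. By Lemma \ref{lem:lex}, the first nonzero entry is positive, and so it is at least $1/(\Gamma D)$. All later entries lie in $[-1,1]$, and $\eta+\eta^2+\cdots\le2\eta<1/(\Gamma D)$. Hence this vertex is strictly worse than $(w(z),1)$. $\Box$

\begin{lemma}\label{lem:run}
Run $\sDO$ on the final instance with an exact oracle and $S_0=P_0$. Under every tie-breaking rule, the first $m+2^d-1$ iterations generate $P_1,\dots,P_m$, followed by the sets $B_z$ with $z\ne1^d$ in increasing order. Every mixture of these sets and $P_0$ has utility at most $2\le\frac4K\OPT$.
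\end{lemma}
\emph{Proof:} We show by induction that iteration $t\le m$ starts with $\mathcal S=\{P_0,\dots,P_{t-1}\}$ and $J=J_0\cup[t]$. For both choices of $J_0$, (\ref{eq:stairs}) gives
\[
u_t(P_s)<u_t(P_{t-1})\quad(s<t-1),\qquad u_i(P_{t-1})\ge u_t(P_{t-1})+\theta/m\quad(i\in J\setminus\{t\}).
\]
On each coordinate, the perturbation adds the same amount to all these sets, and this amount lies in $[0,\theta/m)$. So $(P_{t-1},t)$ is a strict saddle point, and hence the only equilibrium.

Against $\mathbf e_t$, before the perturbation, the items of $P_t$ have value at least $D/2$. All other items have value at most $\max\{2,D/8,K/2\}$, which is smaller because $D\ge Lq\ge8K$. Thus $S_t=P_t$. If $J_0=\{1\}$ and $t<m$, the unique smallest payoff of $P_{t-1}$ is on coordinate $t+1$, so $i_t=t+1$. This completes the induction.

After iteration $m$ we have $\mathcal S=\mathcal S_{0^d}$ and $J=[m]$. Whenever $\mathcal S=\mathcal S_z$ with $z\ne1^d$, the adversary plays $w(z)$ by Lemma \ref{lem:unique}, and the oracle returns $B_z$. This set is new, since it earns more than $K$ against $w(z)$ while $\Phi_z(w(z))=1$. Adding it gives the family of the successor of $z$.

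At the end, every set in $\mathcal S_{1^d}$ earns at most $1+\eta\le2$ against $w(1^d)$, and so does every mixture of them. $\Box$

\medskip
It remains to choose the code.

\begin{theorem}\label{thm:lower}
There are constants $\kappa_1,\kappa_2>0$ with the following property. Let $m$ be sufficiently large, let $\kappa_1/\sqrt m\le\beta\le(m\log m)^{-1/3}$, and put
\[
T_0=\max\big\{2^{\kappa_2\beta^2m},\ m^{\kappa_2\beta\sqrt m}\big\}.
\]
Let $J_0$ consist of either the first function or all functions. Then there are an initial set and an instance with at most $m$ additive reward functions, $O(m^2)$ items, a cardinality constraint and encoding length $m^{O(1)}$, on which $\sDO$ with an exact oracle and any budget $T\le T_0$ satisfies
\[
\mathcal U(\sDO,\mathcal F)\le\beta\,\OPT
\]
under every tie-breaking rule. The same bound holds for every mixture of the generated sets.
\end{theorem}
\emph{Proof:} Let $K=\lceil4/\beta\rceil$. By Lemma \ref{lem:circuit}, the construction uses at most $\kappa_0L(q+db)$ functions, for an absolute constant $\kappa_0\ge1$. We give two codes that satisfy (\ref{eq:cond}), (\ref{eq:code}), $db\le q$ and $2\kappa_0Lq\le m$. Taking $\kappa_1$ large makes the floors below positive.

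\emph{Random linear code.} Let $q$ be the power of two in $[48K,96K)$. Put $d=\lfloor m/(2\kappa_0q^2)\rfloor=\Theta(\beta^2m)$, $L=dq$ and $\lambda=6d$. Choose the maps $h_\ell$ independently and uniformly. A fixed nonzero $z$ is sent to zero by at least $6d$ of them with probability at most $\binom L{6d}q^{-6d}\le(e/6)^{6d}<2^{-d}$. By a union bound and linearity, some choice satisfies (\ref{eq:code}). Moreover,
\[
db\le\beta^2m\log m\le1/\beta\le q/12 ,
\]
so $(4K+d)\lambda\le(q/6)\cdot6d=L$.

\emph{Reed--Solomon code.} Let $q$ be the largest power of two with $2\kappa_0q^2\le m$. Put $L=q$, $\lambda=\lfloor q/(8K)\rfloor=\Theta(\beta\sqrt m)$ and $d=\lambda b=\Theta(\beta\sqrt m\log m)$. Read $z$ as a polynomial of degree less than $\lambda$ over $\mathbb F_q$, and let the maps $h_\ell$ be its $q$ evaluations. They are $\mathbb F_2$-linear and satisfy (\ref{eq:code}). Since $\lambda\le m^{1/6}$ and $q=\Theta(\sqrt m)$, both $d\lambda$ and $db$ are at most $q/2$ for large $m$. Together with $4K\lambda\le q/2$, this gives (\ref{eq:cond}).

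Use the code with the larger $d$, so that $2^d\ge T_0$ for a suitable $\kappa_2$, and apply Lemma \ref{lem:run}. There are at most $(m+2)k=O(m^2)$ items, and each number has $O(m^2\log m)$ bits. $\Box$

\paragraph{Discussion on the threshold} The second term of $T_0$ is superpolynomial in the input size as soon as $\beta\sqrt m\to\infty$. The first term matches (\ref{eq:tradeoff}) up to the factor $\log(1/\beta)$ in the exponent. Since a larger ratio cannot be reached sooner, any constant ratio takes $2^{\Omega(m^{1/3}/\log^{2/3}m)}$ iterations. In contrast, these instances can be solved exactly in polynomial time by linear programming \cite[Theorem 3.4]{KS}.

\section{Two Extensions}
\subsection{Tight Ratio for Nearly Submodular Reward Functions}
We now return to the adaptive optimum. We add an item whose state names another item that should be picked. A similar device appears in \cite[Section 6.3]{AN}.

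\begin{theorem}\label{thm:aronss}
Let $\epsilon,\alpha\in(0,1]$, and let $m,\beta,T_0,J_0$ be as in Theorem \ref{thm:lower}. There are an ARONSS instance with at most $m$ functions, $O(m^2+\epsilon^{-2})$ items and a cardinality constraint, an initial set, and an $\alpha$-approximate oracle, such that
\[
\mathcal U(\sDO,\mathcal F)\le\epsilon^2\alpha\beta\;\mathcal U(\pi^*,\mathcal F)\qquad\text{for all }T\le T_0 .
\]
For $\alpha=1$, this holds for every exact oracle. Consequently, if $p$ is fixed, $m$ is large and $m+36m^{3/2}/\alpha\le T\le m^p$, then the worst-case ratio of $\sDO$ for ARONSS is $\Theta(\epsilon^2\alpha/\sqrt m)$, with constants that depend only on $p$.
\end{theorem}
\emph{Proof:} Take the final instance from the proof of Theorem \ref{thm:lower}, and let $N=\lceil\epsilon^{-2}\rceil$. Replace the good items by $k-2$ \emph{plain} items, a \emph{pointer} $e_0$, and \emph{keys} $e_1,\dots,e_N$. All coordinates of these items equal $K/(2\alpha)$. The pointer has a uniformly random state in $O=[N]$, and every other item has state $1$.

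Let $g_i(X)=\frac1k\sum_{(e,o)\in X}a_e(i)$, where the vectors $a_e$ include the perturbation. This function is additive. Call $X$ \emph{unlocked} if it contains $(e,1)$ for every plain item $e$, and contains both $(e_0,o)$ and $(e_o,1)$ for some $o$. Define
\[
f_i(X)=\begin{cases}g_i(X)/\epsilon&\text{if $X$ is unlocked,}\\ \epsilon\,g_i(X)&\text{otherwise.}\end{cases}
\]
This function is $\epsilon$-nearly submodular. It is monotone because supersets of unlocked sets are unlocked. An adaptive policy can pick the plain items, the pointer, and then the key that the pointer names. So $\mathcal U(\pi^*,\mathcal F)\ge K/(2\alpha\epsilon)$.

A fixed feasible set can be unlocked only if it consists of the plain items, the pointer and one key. Such a set is unlocked with probability $1/N$, so each of its expected rewards is at most $(\epsilon+\frac1{\epsilon N})\frac K{2\alpha}\le\epsilon K/\alpha$. Every other feasible set earns $\epsilon$ times its additive payoff.

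Consider a query $w^t$ of the run in Lemma \ref{lem:run}, and let $V$ be the payoff of the answer $S_t$ in that run. In both phases, every item of $S_t$ has value greater than $K$, so $V>K$. The set $S_t$ now earns $\epsilon V$. If the new items had coordinates $K/2$, the items of $S_t$ would still be the top $k$. Raising those coordinates by the factor $1/\alpha$ therefore leaves every additive payoff at most $V/\alpha$. It follows that no feasible set earns more than $\epsilon V/\alpha$. So $S_t$ is a valid answer, and for $\alpha=1$ it is the only one.

With these answers, the restricted games are the old ones multiplied by $\epsilon$, and the run is unchanged. Its utility is at most $2\epsilon$, so its ratio is at most $4\epsilon^2\alpha/K\le\epsilon^2\alpha\beta$.

For the last statement, take $\beta=\max\{\kappa_1,p/\kappa_2\}/\sqrt m$, so that $T_0\ge m^p$. In the other direction, Theorem \ref{thm:upper} and Lemma \ref{lem:gap} give ratio at least $\epsilon^2\alpha/(2\sqrt{6m})$. $\Box$

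\subsection{Larger Ratios with Adversarial Ties}
If the choice among equilibria is adversarial, no circuit is needed and the upper restriction on $\beta$ disappears. The argument follows the packing idea of the classical example for Kelley's method \cite{Nesterov}.

\begin{theorem}\label{thm:ties}
Let $20/\sqrt m\le\beta\le1$. There is an instance with at most $m$ additive reward functions, $O(m)$ items and a cardinality constraint on which some run of $\sDO$, with an exact oracle and all functions in $J_0$, has ratio at most $\beta$ after $2^{\Omega(\beta^2m)}$ iterations.
\end{theorem}
\emph{Proof:} Let $q=\lceil12/\beta\rceil$ and $k=\lfloor m/q\rfloor$. Index the functions by $[k]\times[q]$, and view words in $[q]^k$ as $k$-subsets of this set. With $s=\lceil\beta k/2\rceil$, the fraction of words that agree with a given word in at least $s$ places is at most $\binom ksq^{-s}\le(e/6)^s\le2^{-s}$. Greedy selection gives words $W_1,\dots,W_N$ with pairwise intersections at most $\beta k/2$, where $N\ge2^s=2^{\Omega(\beta^2m)}$.

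In the notation of Section \ref{sec:lower}, take one item with vector $k\mathbf e_i$ for each index $i$. Add $k$ items with all coordinates $1/2$, so that $\OPT\ge1/2$. Let $S_0$ consist of $k$ more items with all coordinates $\beta/2$.

Suppose that $\mathcal S=\{S_0,W_1,\dots,W_{t-1}\}$ with $t\le N$. Then $S_0$ and the uniform distribution on $W_t$ form an equilibrium of value $\beta/2$, and the best response to that distribution is $W_t$. So the run can keep this value for $N$ iterations. $\Box$

\section{Conclusion}
We have determined the parameter $\beta$ in the double-oracle guarantee of \cite{TY}. A polynomial budget improves the factor $1/m$ to $\Theta(1/\sqrt m)$ and no further, and the ratio for ARONSS is $\Theta(\epsilon^2\alpha/\sqrt m)$. Our lower bounds use a prescribed initial set and exact solutions of the restricted games. Two questions about superpolynomial budgets remain open. The first is whether the factor $\log(1/\beta)$ in (\ref{eq:tradeoff}) is needed. The second is how many iterations are required without ties when $\beta>(m\log m)^{-1/3}$.

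\end{document}
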